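# Privacy-Preserving Personalized Pricing against an Attacker with Few Price Quotes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outsider learns about the customers of a personalized pricing system by requesting prices of his own. Existing private pricing policies assume that he obtains every price posted after his target arrives. We ask how much revenue privacy costs when he obtains at most $k$ quotes, at times and with features of his choice. We consider generalized linear demand over $T$ periods with $d$-dimensional sub-Gaussian features. Up to logarithmic factors, the minimax regret under $(\varepsilon,\delta)$-differential privacy with polynomially small $\delta$ is
$$\min\big\{T,\ \mathrm{Reg}_0+\varepsilon^{-1}\sqrt{d\min\{k,d\}}\big\}.$$
Here $\mathrm{Reg}_0$ is the non-private rate: $d$ if the price sensitivity is known, and $\sqrt{dT}$ if it is unknown and personalized. The cost $d/\varepsilon$ of protection against all later prices therefore drops by a factor of up to $\sqrt d$, and $d$ quotes are as costly as all of them. The main difficulty is that honest customers relay information: the target's data affect their prices, and their purchases affect the attacker's quotes. Our policy removes this channel exactly by posting prices on random grids. We also show that features describing disjoint segments permit no such saving, even against one quote.

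## 1 Introduction

A retailer who personalizes prices must learn from past customers, so every price she posts carries information about them. Chen, Simchi-Levi and Wang (2020) studied this leak for generalized linear demand. They required the whole sequence of prices after period $t$ to be differentially private in the data of customer $t$, and called this *anticipating* differential privacy. For stochastic features they obtained regret $\tilde O(d\sqrt T+d^2/\varepsilon^2)$. They concluded that richer personal information makes privacy more expensive.

The attackers in their motivating examples are far weaker than their definition allows. Each visits the store just before and just after the target, and so sees two prices. Limits of this kind are natural when a quote requires a verified identity, as in insurance or pharmacy sales. We therefore ask: *how does the cost of privacy depend on the number of quotes the attacker can collect?*

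Two rough calculations, which the proofs do not use, show why a saving is plausible and why it is hard to obtain.

*Direct leakage.* After $n$ sales, one record moves the estimated optimal price of a typical customer by about $\sqrt d/n$. Fresh noise of size $\sqrt{dk}/(n\varepsilon)$ in each quote would hide this from $k$ quotes. Publishing a private model instead causes price errors of size $d/(n\varepsilon)$.

*Relayed leakage.* With the smaller noise, the prices of the next $n$ honest customers are not jointly private, and the retailer goes on to learn from their purchases. A privacy guarantee cannot assume that these customers follow the demand model. Their reactions may all push a later quote in the same direction, by $n(\sqrt d/n)^2=d/n$ in total. This erases the saving.

### 1.1 Our contributions

**The minimax regret for every number of quotes.** We give a policy that is private against $k$ adaptively chosen quotes and has regret $\tilde O(\mathrm{Reg}_0+\sqrt{d\min\{k,d\}}/\varepsilon)$ (Theorem 1). We prove a matching lower bound, which needs only a non-adaptive attacker who arrives after the target (Theorem 2). Hence, when $k\ll d$ and the privacy cost dominates, our policy beats every jointly private policy in worst-case regret. The case $k>d$ uses standard tools and is included to complete the picture.

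**Technical contributions.**

1. We design an estimator that reads a customer's demand only at a grid price close to the price that the estimator itself recommends. One observed purchase then serves all estimates whose recommendations nearly agree.
2. We show that a policy that sees only purchases posts *exactly* the prices of a policy that sees whole demand curves (Lemma 2). The second policy has no relayed leakage, so neither has the first.
3. We prove that the estimator is stable when any small set of customers is deleted, although deletions change the prices at which later demand is read (Lemma 4).

The results are information-theoretic. For $k\le d$ our policy enumerates subsets of customers and does not run in polynomial time.

### 1.2 Organization

Section 2 reviews related work. Sections 3 and 4 define the model and the privacy notion. Section 5 presents the policy, Section 6 its privacy and Section 7 its regret. Section 8 discusses implications, and Section 9 concludes. Proofs are in the supplementary material at the end.

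## 2 Literature Review

*Personalized dynamic pricing with demand learning.* Javanmard and Nazerzadeh (2019) obtain logarithmic regret when the price sensitivity is known. Ban and Keskin (2021) allow an unknown, personalized sensitivity, and Zhao, Jiang and Yu (2024) establish the rate $\sqrt{dT}$ for such models. We treat both settings.

*Differential privacy for online learning.* Shariff and Sheffet (2018) brought the joint privacy of Kearns et al. (2014) to contextual bandits. For i.i.d. contexts, Chen, Li, Rakhlin and Simchi-Levi (2025) obtain an additive privacy cost, of order $d^{3/2}/\varepsilon$ when each context's action features span a bounded dimension. For adversarial contexts, Zhou (2026) obtains $d^{5/2}/\varepsilon$ and reports a concurrent bound of $d^2/\varepsilon$. He, Zhang and Zhang (2022) give a lower bound of order $d/(\varepsilon+\delta)$. Luu (2026) shows that hiding a user's own arm reduces the dependence on the number of arms, while the cost stays linear in the number of private contexts. In all these works the attacker sees every later action.

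*Attackers with a limited view.* Privacy against a single other participant is the marginal privacy of Kannan et al. (2015). Private prediction (Dwork and Feldman 2018, Bassily et al. 2018) answers a few queries from a fixed sample. There the answers do not affect the training data, so nothing is relayed. To our knowledge, the regret of learning against a bounded number of quotes has not been determined before.

*Tools that we borrow.* Our releaser adapts the privacy wrappers of Kohli and Laskowski (2023) and Linder et al. (2025), which build on propose-test-release (Dwork and Lei 2009). Stable subsets, monotone envelopes and averaging over levels are their ideas. We add the certification of earlier customers and the decreasing deletion budgets, which let a wrapper run on bandit feedback. Randomly shifted grids appear in replicable learning (Impagliazzo et al. 2022), and replay of logged actions in Li et al. (2011). Deriving stability from contraction follows Hardt et al. (2016). The lower bound uses fingerprinting (Bun et al. 2014) in the score form of Cai et al. (2023).

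## 3 Pricing models and assumptions

Customer $t$ has a *record* $o_t=(x_t,y_t(\cdot))$, consisting of features $x_t\in\mathbb R^d$ and a demand curve $y_t:[0,1]\to[0,1]$. The retailer sees $x_t$, posts $p_t\in[0,1]$ and observes only $y_t(p_t)$.

For the regret analysis, records are i.i.d. from an unknown distribution with
$$\mathbb E[y_t(p)\mid x_t]=F(\theta^*x_t,p),\qquad \theta^*\in\mathbb R^{q\times d}.$$
We consider two cases.

- **Known sensitivity** ($q=1$): $F(u,p)=f(u-b_0p)$ with $b_0>0$ known. Put $\mathrm{Reg}_0=d$.
- **Unknown sensitivity** ($q=2$): $F(u,p)=f(u_1-u_2p)$. Put $\mathrm{Reg}_0=\sqrt{dT}$.

Norms are Euclidean or Frobenius. We impose the following conditions, with a known constant $K\ge1$.

1. The known link $f:\mathbb R\to[0,1]$ is $C^3$, and $0<f'\le K$.
2. There are known compact boxes $\mathcal U\subset\operatorname{int}\mathcal V\subset\mathbb R^q$. For $u\in\mathcal V$, the revenue $pF(u,p)$ has a unique maximizer $P(u)$ over $[0,1]$. It lies in $(0,1)$ and is $C^1$ in $u$.
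3. $\|\theta^*\|\le K$ and $\Pr[\theta^*x_t\notin\mathcal U]\le T^{-2}$.
4. $\mathbb E[x_tx_t^\top]\succeq I/K$, and $\mathbb E\exp(\langle v,x_t\rangle^2/K)\le2$ for all unit vectors $v$.

Features thus have norm about $\sqrt d$, so that personalization has an effect of constant order. This model is more specific than that of Chen, Simchi-Levi and Wang (2020), which allows general feature maps. Proposition 3 shows that the tail bound in condition 4 cannot be dropped.

The regret is
$$\mathrm{Regret}=\mathbb E\sum_{t\le T}\Big[\max_{p\in[0,1]}pF(\theta^*x_t,p)-p_tF(\theta^*x_t,p_t)\Big].$$
The letters $c,C$ denote positive constants that depend only on $f,b_0,\mathcal U,\mathcal V,K$. Throughout, $T\ge3$, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

**Example 1 (Logistic model).** Let $f(z)=1/(1+e^{-z})$ and $K=5$. For $q=2$, take $\mathcal U=[-\frac12,\frac12]\times[\frac72,\frac92]$ and $\mathcal V=[-1,1]\times[3,5]$. Then $P(u)=(1+W)/u_2$, where $We^W=e^{u_1-1}$. For $q=1$, take $b_0=4$ and the first factor of each box.

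**Example 2 (Linear model).** Let $q=2$ and $\mathcal V=[0.7,0.9]\times[0.5,0.6]$. Take any $f$ that satisfies condition 1 and equals the identity on $[0.1,0.9]$. Then $P(u)=u_1/(2u_2)$.

## 4 Preliminaries on differential privacy

### 4.1 Privacy against $k$ quotes

In each period, a *$k$-quote attacker* chooses the arriving record and decides whether he will see its price. Both choices may depend on the prices he has seen so far, and he sees at most $k$ prices in total. In one period $t$ whose price he does not see, he submits two records $o_t^0,o_t^1$. A hidden bit $b$ selects the one that arrives. The prices he sees form his *view*.

**Definition 1.** A policy is *$(\varepsilon,\delta)$-private against $k$ quotes* if, for every such attacker, every event $E$ and both values of $b$,
$$\Pr\nolimits_b[\text{view}\in E]\le e^\varepsilon\Pr\nolimits_{1-b}[\text{view}\in E]+\delta. \tag{1}$$

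Records are arbitrary here, so privacy does not rely on Section 3. Definition 1 protects the whole demand curve, as in the table privacy of Azize and Basu (2024). Fixed purchase decisions are the special case of constant curves. For $k=T-1$ the definition is adaptive joint privacy, which implies anticipating privacy. Our lower bounds concern neighbors that may differ in the demand curve.

### 4.2 Composition

**Fact 1.** Suppose an experiment releases finitely many numbers $Y_i=\mu_i^b+\sigma_iZ_i$. Here the $Z_i$ are independent standard normal variables, and $\mu_i^0,\mu_i^1,\sigma_i$ are functions of $Y_1,\dots,Y_{i-1}$. Put $a_i=(\mu_i^0-\mu_i^1)/\sigma_i$. If $\Lambda\ge1$ and always $\sum_ia_i^2\le\varepsilon^2/(2\Lambda^2)$, then the release satisfies (1) with $e^{-\Lambda^2/2}$ in place of $\delta$.

This is standard. The log-likelihood ratio is $\sum_i(\pm a_iZ_i+a_i^2/2)$. The second part sums to at most $\varepsilon/4$. By the martingale Chernoff bound, the first exceeds $3\varepsilon/4$ with probability at most $e^{-9\Lambda^2/16}$.

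## 5 Algorithmic framework

### 5.1 Stages and grids

The policy uses small constants $\alpha,\gamma,\eta_*$ and a large constant $A$, which are fixed in the proofs. We require $P(\mathcal V)\subseteq[\eta_*,1-\eta_*]$. Put
$$\lambda=\ln T,\qquad \bar k=\min\{k,d\},\qquad \Lambda^2=2\ln(32\bar k/\delta),\qquad r=\lceil2\Lambda^2\sqrt{\bar k}/\varepsilon\rceil,$$
$$M_0=\lceil\lambda/\alpha\rceil,\qquad M=2M_0+1,\qquad L_m=4r(M+1-m),\qquad L=L_1.$$
The horizon is cut into consecutive stages $I_1,I_2,\dots$ of lengths $n_1,n_2,\dots$, where
$$\eta_m=\eta_*(1-\alpha)^{\max\{0,m-M_0-1\}},\qquad w_m=\eta_m/8,\qquad n_m=\Big\lceil A\lambda^2\big(d\eta_m^{-2q}+\sqrt d\,L\eta_m^{-q}\big)\Big\rceil. \tag{2}$$
The last stage is truncated at $T$. Since $\eta_M\le1/T$, there are at most $M$ stages. The first $M_0$ form the *warm-up*.

Each period $j$ has an independent seed $\xi_j$, uniform on $[0,1]$. After the warm-up, customer $j\in I_m$ has the grid $\Gamma_j=[0,1]\cap\eta_m(\xi_j+\mathbb Z)$.

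### 5.2 Reference estimates

We first define an estimator that may read entire demand curves. It uses a score $\psi_j:\mathbb R^q\to\mathbb R^q$ for each customer. In the warm-up,
$$\psi_j(u)=\big(y_j(\xi_j)-F(u,\xi_j)\big)\phi(\xi_j),$$
where $\phi(p)=1$ if $q=1$ and $\phi(p)=(1,-p)^\top$ if $q=2$.

For later stages, fix a smooth probability density $\omega$ that vanishes outside $(-\frac14,\frac14)$.

- If $q=1$, let $G=F$ and $\kappa_m=\omega$.
- If $q=2$, let $G=(F,\partial_pF)^\top$ and $\kappa_m=(\omega,-\omega'/\eta_m)^\top$.

Let $J(v)$ be the Jacobian of $G$ in its first argument, evaluated at $(v,P(v))$. Its determinant is $f'$ or $-(f')^2$, so it is invertible. Let $\Pi$ be the projection onto $\mathcal V$. With $v=\Pi(u)$, set
$$\psi_j(u)=\sum_{g\in\Gamma_j}\big(y_j(g)-F(v,g)\big)\,J(v)^{-1}\kappa_m\Big(\frac{g-P(v)}{\eta_m}\Big). \tag{3}$$
Only a grid point at distance less than $\eta_m/4$ from $P(v)$ can contribute. For every record and every stage,
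$$\|\psi_j(u)\|\le C\eta_m^{1-q},\qquad \|\psi_j(u)-\psi_j(u')\|\le C\eta_m^{-q}\|u-u'\|. \tag{4}$$

For a set $R\subseteq[T]$ of *deleted* customers, define $\theta_1(R)=0$ and
$$\theta_{m+1}(R)=\theta_m(R)+\frac{\gamma}{n_m}\sum_{j\in I_m\setminus R}\psi_j\big(\theta_m(R)x_j\big)x_j^\top. \tag{5}$$
The price recommended for features $x$ is $c_m(R,x)=P(\Pi(\theta_m(R)x))$. It does not depend on the records in $R$.

### 5.3 Our policy

**Algorithm 1 (for $k\le d$).**

1. In the warm-up, post $p_j=\xi_j$.
2. In a later stage $m$, form a database $\hat D$ from the earlier stages by replacing each curve $y_i(\cdot)$ with the observed constant $y_i(p_i)$.
3. For each $j\in I_m$, post the output of PrivateQuote (Algorithm 2) on $\hat D$.

**Algorithm 1′ (for $k>d$).** Keep a single estimate $\theta_m$, starting from $0$. Post $\xi_j$ in the warm-up, and afterwards the point of $\Gamma_j$ nearest to $P(\Pi(\theta_mx_j))$. Update by (5) with $R=\emptyset$, with two changes.

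1. Omit customers with $\|x_j\|^2>C_1d\lambda$, where $C_1$ is a large constant.
2. Add independent $\mathcal N(0,(2\Lambda S_m/\varepsilon)^2)$ noise to each entry. Here $S_m=C\eta_m^{1-q}\sqrt{d\lambda}/n_m$ bounds the effect of replacing one record, by (4).

This update reads only observed demands. Algorithm 1′ is the usual combination of noisy gradient steps with a public model (Bassily et al. 2014, Hsu et al. 2014).

## 6 Design and analysis of the private releaser

### 6.1 The PrivateQuote sub-routine

Let $\mathcal N(R)=\{R':R\subseteq R'\subseteq[T],\ |R'|\le2L\}$. Write $\underline c_m(R,x)$ and $\overline c_m(R,x)$ for the minimum and maximum of $c_m(R',x)$ over $R'\in\mathcal N(R)$. We say that $R$ *certifies* $(m,x)$ if
$$\overline c_m(R,x)-\underline c_m(R,x)\le w_m.$$
A set $R$ is *good* for $(m,x)$ if

- $|R|\le L_m$ and $R$ certifies $(m,x)$, and
- $R$ certifies $(s,x_i)$ whenever $M_0<s<m$ and $i\in I_s\setminus R$.

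The second requirement says that further deletions barely move the recommended price of any retained earlier customer.

Let $\ell$ be the smallest size of a good set, with $\ell=L_m$ if there is none. For $i\le L_m$, let $h_i$ be the largest value of $\underline c_m(R,x)$ over good sets with $|R|\le i$, when such a set exists. Put
$$H=\frac1r\sum_{i=1}^rh_{L_{m+1}+2r+i}.$$

**Algorithm 2 (PrivateQuote, for $j\in I_m$ and $x=x_j$).**

1. Draw fresh independent standard normal variables $Z_1,Z_2$. Let $\zeta_i$ be $Z_i/\Lambda$ clipped to $[-1,1]$.
2. If $\ell+r\zeta_1>L_{m+1}+r$, return $1/2$.
3. Otherwise return the point of $\Gamma_j$ nearest to $H+w_m\zeta_2$.

In step 3 we have $\ell\le L_{m+1}+2r$, so $H$ is defined.

**Lemma 1.** Fix the seeds, $m$ and $x$.

(a) For two databases that differ in one record, $|\ell-\ell'|\le1$. If $\min\{\ell,\ell'\}\le L_{m+1}+2r$, then $H$ and $H'$ are both defined and $|H-H'|\le w_m/r$.

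(b) If $R$ is good and $|R|\le L_{m+1}$, then Algorithm 2 reaches step 3. Moreover, $|H+w_m\zeta_2-c_m(R',x)|\le\eta_m/4$ for all $R'\in\mathcal N(R)$.

### 6.2 Exact replay

The *ideal policy* is Algorithm 1 run on the true records in place of $\hat D$. Its quantities $\ell$ and $H$ do not depend on any price posted earlier. The next lemma is the key step.

**Lemma 2.** For all records and all random draws, Algorithm 1 and the ideal policy post the same prices.

The ideal policy can be analyzed one quote at a time. This gives the privacy guarantee.

**Proposition 1.** For $k\le d$, Algorithm 1 is $(\varepsilon,\delta)$-private against $k$ quotes.

**Proposition 2.** Algorithm 1′ is $(\varepsilon,\delta)$-private against any number of quotes.

## 7 Regret analysis

### 7.1 The upper bound

For $j\in I_m$, let $\Phi_m(\theta)=\theta+\gamma\,\mathbb E[\psi_j(\theta x_j)x_j^\top]$ be the expected update.

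**Lemma 3.** There are constants $\alpha,\gamma,\eta_*,\rho\in(0,\frac14)$ and $T_0$ with the following property. Let $\mathcal B_m$ be the ball around $\theta^*$ of radius $K+1$ in the warm-up, and of radius $\rho$ afterwards. If $T\ge T_0$ and $\eta_m^{-2q}\le T$, then $\Phi_m(\theta^*)=\theta^*$ and $\Phi_m$ is $(1-4\alpha)$-Lipschitz on $\mathcal B_m$.

**Lemma 4.** Let the constants $A$ and $T_0$ be large enough, and suppose $T\ge\max\{T_0,n_1\}$. With probability at least $1-C/T$, the following holds for the true records. For all $m>M_0$ and $j\in I_m$, we have $\theta^*x_j\in\mathcal U$ and
$$\max_{|R|\le2L}\big|c_m(R,x_j)-P(\theta^*x_j)\big|\le w_m/2.$$

The sample size (2) pays only $\sqrt d$, up to logarithms and powers of $\eta_m$, for each permitted deletion. This is the source of the saving.

**Theorem 1.** For every $k\ge1$, the policy of Section 5.3 is $(\varepsilon,\delta)$-private against $k$ quotes. Under conditions 1–4,
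$$\mathrm{Regret}\le C\ln^4T\left(\mathrm{Reg}_0+\frac{\sqrt{d\min\{k,d\}}}{\varepsilon}\ln\frac{2d}\delta\right).$$

### 7.2 A matching lower bound

**Theorem 2.** Consider Example 1 with either value of $q$, and let $d\ge2$. There is an absolute constant $c>0$ such that the following holds for $\delta\le c/T$. Every policy that is $(\varepsilon,\delta)$-private against $k$ quotes has, on some instance satisfying conditions 1–4,
$$\mathrm{Regret}\ge\frac c{\ln T}\min\left\{T,\ \mathrm{Reg}_0+\frac{\sqrt{d\min\{k,d\}}}\varepsilon\right\}.$$
This remains true if (1) is required only for non-adaptive attackers whose quotes all come after the target.

## 8 Discussion and insights

### 8.1 The privacy cost of information

Theorems 1 and 2 identify the smallest $\varepsilon$ that leaves the non-private rate intact. The table omits logarithms and assumes $d\ll T$.

| | $k\le d$ quotes | all prices |
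|---|---|---|
| Privacy term in the regret | $\sqrt{dk}/\varepsilon$ | $d/\varepsilon$ |
| Smallest free $\varepsilon$, known sensitivity | $\sqrt{k/d}$ | $1$ |
| Smallest free $\varepsilon$, unknown sensitivity | $\sqrt{k/T}$ | $\sqrt{d/T}$ |

Suppose the sensitivity is unknown. If the attacker sees everything, more features force a larger $\varepsilon$, as Chen, Simchi-Levi and Wang (2020) argued. Against a fixed number of quotes, the free level of $\varepsilon$ does not depend on $d$. With known sensitivity, it even decreases as features are added.

### 8.2 Insufficiency of quote limits for segmented markets

The saving arises because each price draws a little on every past customer. It disappears when each price depends on a small group.

**Proposition 3.** In Example 1 with $q=1$, let $x_t/\sqrt d$ be a uniformly random standard basis vector, and let $\theta^*\in\{\pm1/(2\sqrt d)\}^d$. All conditions hold, except possibly the tail bound in condition 4. Every policy that is $(\varepsilon,\delta)$-private against one quote has regret at least $c\min\{T,d/(\varepsilon+\delta)\}$ for some such $\theta^*$.

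## 9 Conclusions and future directions

We determined, up to logarithms, how the cost of privacy in personalized pricing grows with the number of quotes an attacker collects. The guarantee is useful only if the retailer can enforce that number for each coalition. We leave open whether a polynomial-time policy attains the same rate, and what the rate is for $\delta=0$ or for adversarial features.

## Supplementary material: proofs

We use the following standard facts (Vershynin 2018, Chapters 2 and 4).

- An average of $n$ independent variables deviates from its mean by more than $sz$ with probability at most $2e^{-cnz^2}$ if their sub-Gaussian norms are at most $s$. If their sub-exponential norms are at most $s$, the bound is $2e^{-cn\min\{z,z^2\}}$.
- The unit sphere of $\mathbb R^N$ has a $\frac12$-net of size at most $5^N$. The norm of a vector is at most twice its largest inner product with the net.
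- A $k\times N$ matrix of independent uniform signs has expected squared operator norm at most $C(k+N)$.

### EC.1 Proof of Lemma 1

Drop $m$ and $x$ from the notation for prices and for $w_m$. We use two observations.

*Comparison.* If $R$ and $R_1$ are good in the same database, then $R\cup R_1\in\mathcal N(R)\cap\mathcal N(R_1)$. Hence
$$\underline c(R_1)\le c(R\cup R_1)\le\underline c(R)+w. \tag{6}$$
In particular, the defined values $h_i$ all lie within $w$ of each other.

*Transfer.* Let $D,D'$ differ in record $t$, and let $R$ be good in $D$ with $|R|<L_m$. Put $R^+=R\cup\{t\}$. Every set in $\mathcal N(R^+)$ belongs to $\mathcal N(R)$ and gives the same estimates in both databases. The pairs that $R^+$ must certify in $D'$ are among those that $R$ certifies in $D$. So $R^+$ is good in $D'$, and $\underline c'(R^+)\ge\underline c(R)$.

(a) Transfer in both directions gives $|\ell-\ell'|\le1$. Let $i_0=L_{m+1}+2r$, and suppose by symmetry that $\ell\le i_0$. Since $i_0+r+1\le L_m$, transfer gives
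$$h_{i-1}\le h_i'\le h_{i+1}\qquad(i_0<i\le i_0+r),$$
and all these terms are defined. Summing over $i$ yields
$$-(h_{i_0+r}-h_{i_0})\le r(H'-H)\le h_{i_0+r+1}-h_{i_0+1}.$$
By (6), $|H-H'|\le w/r$.

(b) We have $\ell+r\zeta_1\le L_{m+1}+r$, so step 3 is reached. By (6), $H$ lies in $[\underline c(R),\underline c(R)+w]$. So does $c(R')$ for each $R'\in\mathcal N(R)$. The noise adds at most $w$, and $2w=\eta_m/4$. ∎

### EC.2 Proof of Lemma 2

The warm-up prices agree. Fix $m>M_0$ and suppose that all prices in earlier stages agree. Let $D$ be the true database, and fix $R$ with $|R|\le L_m$.

Call $R$ *$s$-clean* in a database if it certifies $(s',x_i)$ for all $M_0<s'<s$ and $i\in I_{s'}\setminus R$. We prove the following by induction on $s=M_0+1,\dots,m$.

> $R$ is $s$-clean in $D$ if and only if it is $s$-clean in $\hat D$. In that case $\theta_s(R')$ is the same in both databases for every $R'\in\mathcal N(R)$.

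For $s=M_0+1$, every set is clean, and the warm-up scores read only observed demands.

Assume the claim for some $s<m$. If $R$ is not $s$-clean, it is not $(s+1)$-clean in either database. If it is $s$-clean, the prices $c_s(R',\cdot)$ agree for $R'\in\mathcal N(R)$. So $R$ is $(s+1)$-clean in both databases or in neither.

Suppose it is $(s+1)$-clean in both. Take $i\in I_s\setminus R$ and $R'\in\mathcal N(R)$. Then $R$ is good for $(s,x_i)$ in $D$, and
$$|R|\le L_m\le L_{s+1}.$$
The posted price $p_i$ is the ideal one. By Lemma 1(b), it is the grid point nearest to some number $z$ with $|z-c_s(R',x_i)|\le\eta_s/4$.

A grid point $g$ that contributes to $\psi_i(\theta_s(R')x_i)$ satisfies $|g-c_s(R',x_i)|<\eta_s/4$. Then $|g-z|<\eta_s/2$, so $g=p_i$. The score therefore reads only $y_i(p_i)$ and is the same in $D$ and $\hat D$. Since $I_s\setminus R'\subseteq I_s\setminus R$, update (5) gives the claim for $s+1$.

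The case $s=m$ shows that both databases have the same good sets, with the same values $\underline c_m$. Hence the prices in stage $m$ agree. ∎

### EC.3 Proofs of Propositions 1 and 2

In both proofs we fix the seeds and the attacker's own randomness. Inequality (1) is preserved when we average over them.

*Proposition 1.* By Lemma 2 it suffices to treat the ideal policy. Warm-up prices are now constants. At a later quote, the attacker's view so far determines the query features and both candidate databases, which differ in at most one record. It therefore determines $(\ell^0,H^0)$ and $(\ell^1,H^1)$. If $\min\{\ell^0,\ell^1\}>L_{m+1}+2r$, the price is $1/2$ for both bits, and we set $H^0=H^1=0$.

Consider the experiment that releases, at each such quote,
$$Y_1=\ell^b+rZ_1/\Lambda,\qquad Y_2=H^b+w_mZ_2/\Lambda.$$
It posts $1/2$ if $Y_1>L_{m+1}+r$, and otherwise the grid point nearest to $Y_2$. By Lemma 1(a), each of its at most $2k$ releases has $|a_i|\le\Lambda/r$. Thus
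$$\sum_ia_i^2\le2k\Lambda^2/r^2\le\varepsilon^2/(2\Lambda^2).$$
Fact 1 gives (1) for this experiment, with additive term $\delta/(32k)$.

The experiment produces the same view as the policy unless one of these normal variables is clipped. That has probability at most $4ke^{-\Lambda^2/2}=\delta/8$. The policy therefore satisfies (1) with additive term $\delta/32+(1+e)\delta/8<\delta$. ∎

*Proposition 2.* Reveal all estimates $\theta_m$ to the attacker. Given $\theta_1,\dots,\theta_m$, his quotes and his submitted records through stage $m$ are determined. Only the update of the stage containing $t$ has a mean that depends on $b$, and that mean moves by at most $S_m$. So $\sum_ia_i^2\le\varepsilon^2/(4\Lambda^2)$, and Fact 1 applies. ∎

### EC.4 Proof of Lemma 3

Let $\Sigma=\mathbb E[xx^\top]$. Condition 4 gives $I/K\preceq\Sigma\preceq CI$, and $\mathbb E\|Vx\|^4\le C\|V\|^4$ for $V\in\mathbb R^{q\times d}$. Take $\theta,\theta'\in\mathcal B_m$ and put $\Delta=\theta-\theta'$.

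*Warm-up.* The score has conditional mean zero at $\theta^*$. By the mean value theorem,
$$\Phi_m(\theta)-\Phi_m(\theta')=(I-\gamma\mathcal H)\Delta,$$
where $\mathcal H$ is the symmetric operator with $\langle V,\mathcal HV\rangle=\mathbb E[\bar f\,(\phi(\xi)^\top Vx)^2]$. Here $\bar f\in(0,K]$ is the average of $f'$ between the two indices. Thus $\mathcal H\preceq CI$.

For unit $V$ we have $\mathbb E(\phi(\xi)^\top Vx)^2\ge c$, because $\mathbb E[\phi(\xi)\phi(\xi)^\top]\succ0$. Both indices lie in $[-B,B]$ outside an event of probability $C/B^2$. By Cauchy–Schwarz, that event contributes at most $C/B$ to this expectation. For a large constant $B$ we get $\mathcal H\succeq\frac c2\min_{[-B,B]}f'\cdot I$. Every small enough constant $\gamma$ now gives a contraction.

*Later stages.* Write $\eta=\eta_m$, $u^*=\theta^*x$ and $v=\Pi(u)$. Average (3) over the seed and the demand curve, and integrate by parts in the second coordinate if $q=2$. This gives $\mathbb E[\psi_j(u)\mid x]=\Psi(v,u^*,\eta)$, where
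$$\Psi(v,u^*,\eta)=J(v)^{-1}\int\big[G(u^*,P(v)+\eta z)-G(v,P(v)+\eta z)\big]\omega(z)\,dz.$$

We first treat $\theta^*$. If $u^*\in\mathcal V$, the conditional mean at $u=u^*$ is zero. For $u^*\notin\mathcal V$ the projection could create a bias, so we fix one convention, in force throughout the paper: *the score (3) is multiplied by a fixed Lipschitz cutoff $\chi_0(u)\in[0,1]$ that equals $1$ on a neighborhood of $\mathcal U$ and $0$ outside $\mathcal V$.* The cutoff reads no data. It changes neither (4) nor the proofs in EC.1–EC.3. The conditional mean of the score is then $\bar\psi(u)=\chi_0(u)\Psi(\Pi(u),u^*,\eta)$. It vanishes at $u=u^*$ for every $u^*$, so $\Phi_m(\theta^*)=\theta^*$.

The function $\Psi$ is $C^1$ on the compact set $\mathcal V\times\mathcal U\times[0,1]$. At $v=u^*$ and $\eta=0$, the integral vanishes and its derivative in $v$ is $-J(v)$. So $\partial_v\Psi=-I$ there.

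Fix $\epsilon_0>0$. By uniform continuity, there are $c_0,\eta_*>0$ such that $\|\nabla\bar\psi(u)+I\|\le\epsilon_0$ whenever $u^*\in\mathcal U$, $\|u-u^*\|\le c_0$ and $\eta\le\eta_*$. Therefore
$$\|\bar\psi(\theta x)-\bar\psi(\theta'x)+\Delta x\|\le\mathcal E(x)\|\Delta x\|,$$
where we may take

- $\mathcal E=\epsilon_0$ if $u^*\in\mathcal U$ and both $\theta x$ and $\theta'x$ are within $c_0$ of $u^*$;
- $\mathcal E=C$ in the other cases with $u^*\in\mathcal U$;
- $\mathcal E=C\eta^{-q}$ if $u^*\notin\mathcal U$, by (4).

Chebyshev's inequality and condition 3 give $\mathbb E\,\mathcal E^2\le\epsilon_0^2+C\rho^2/c_0^2+C/T$. Testing against unit matrices $V$ and applying Hölder's inequality,
$$\|\Phi_m(\theta)-\Phi_m(\theta')-\Delta(I-\gamma\Sigma)\|\le C\gamma\|\Delta\|\sqrt{\mathbb E\,\mathcal E^2}.$$
Choose $\epsilon_0$, then $\rho$ and $T_0$, so that the right side is at most $\gamma\|\Delta\|/(2K)$. For small $\gamma$ we have $\|\Delta(I-\gamma\Sigma)\|\le(1-\gamma/K)\|\Delta\|$. This gives a contraction, and we choose $\alpha$ to suit both cases. ∎

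### EC.5 Proof of Lemma 4

Put $\nu=\sqrt{\lambda\min\{L,d\}}$ and
$$e_m=\|\theta_m(\emptyset)-\theta^*\|,\qquad s_m=\max_{|R|\le2L}\|\theta_m(R)-\theta_m(\emptyset)\|.$$
Since $n_1\le T$, we have $\nu^2\le d\lambda\le T$. With probability $1-C/T$, all customers satisfy $\theta^*x_j\in\mathcal U$ and $\|x_j\|^2\le C_1d\lambda$. The second bound follows from a net argument. We work on this event.

*Step 1: concentration.* Consider a completed stage, with $n=n_m\le T$ and $\eta=\eta_m$. Then $\eta^{-2q}\le T$, so Lemma 3 applies. Let
$$\hat\Phi(\theta)=\theta+\frac\gamma n\sum_{j\in I_m}\psi_j(\theta x_j)x_j^\top.$$
Each of the following statements fails with probability at most $CT^{-2}$.

(i) $\|\hat\Phi(\theta^*)-\theta^*\|\le C\eta^{1-q}\sqrt{d\lambda/n}$.

For unit $V$, the variables $\langle\psi_j(\theta^*x_j),Vx_j\rangle$ are independent and centered. By (4), their sub-Gaussian norm is at most $C\eta^{1-q}$. Take a union bound over a net of $V$.

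(ii) $\|\hat\Phi(\theta)-\hat\Phi(\theta')\|\le(1-3\alpha)\|\theta-\theta'\|+T^{-2}$ for all $\theta,\theta'\in\mathcal B_m$.

Fix $\theta,\theta'$ and a unit $V$. By (4), the variables $\langle\psi_j(\theta x_j)-\psi_j(\theta'x_j),Vx_j\rangle$ have sub-exponential norm at most $C\eta^{-q}\|\theta-\theta'\|$. Their average deviates from its mean by more than $\alpha\|\theta-\theta'\|/2$ with probability at most
$$2e^{-cn\eta^{2q}}\le2e^{-cA\lambda^2d}.$$
Take a union bound over a net of $V$ and over pairs from a $T^{-6}$-net of $\mathcal B_m$. There are at most $e^{Cd\lambda}$ choices, so a large $A$ suffices. With Lemma 3, this proves the bound on the net without the term $T^{-2}$. It extends to the ball because $\hat\Phi$ is Lipschitz with constant $1+C\eta^{-q}d\lambda\le CT^2$.

(iii) $\|\sum_{j\in R}a_jx_j\|\le C\sqrt{L(d+L\lambda)}$ for all $R\subseteq I_m$ with $|R|\le2L$ and all $a_j\in[-1,1]$.

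By convexity we may take $a_j=\pm1$. In a fixed direction, the sum has mean at most $CL$ in absolute value and centered sub-Gaussian norm at most $C\sqrt L$. Take a union bound over at most $5^d(2T+1)^{2L}$ directions and signed sets.

*Step 2: recursion.* Suppose $\theta_m(R)\in\mathcal B_m$ for all $|R|\le2L$. The estimate $\theta_{m+1}(R)$ equals $\hat\Phi(\theta_m(R))$ minus the terms with $j\in R\cap I_m$. We bound these terms row by row, using (4) and (iii). With (i) and (ii), this gives
$$e_{m+1}\le(1-3\alpha)e_m+T^{-2}+C\eta^{1-q}\sqrt{d\lambda/n},$$
$$s_{m+1}\le(1-3\alpha)s_m+T^{-2}+C\eta^{1-q}\sqrt{L(d+L\lambda)}/n.$$
Since $\min\{L,d\}(L+d)\le2Ld$,
$$\nu\sqrt{L(d+L\lambda)}\le\lambda L\sqrt{2d}.$$
By (2), the last terms of the two recursions are thus at most $C\eta/\sqrt{A\lambda}$ and $C\eta/(A\nu)$. Also $T^{-2}\le T^{-1}\eta/\nu$ and $\nu\ge\sqrt\lambda$.

Fix a small constant $\beta\le\rho/3$. For large $A$ and $T_0$,
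$$e_{m+1}\le(1-3\alpha)e_m+\alpha\beta\eta_m/\sqrt\lambda,\qquad s_{m+1}\le(1-3\alpha)s_m+\alpha\beta\eta_m/\nu.$$
We have $e_1\le K$, $s_1=0$ and $\eta_{m+1}\ge(1-\alpha)\eta_m$. Induction gives
$$e_m\le K(1-3\alpha)^{m-1}+\beta\eta_m/\sqrt\lambda,\qquad s_m\le\beta\eta_m/\nu. \tag{7}$$
For $m>M_0$, the first term is at most $KT^{-3}\eta_m/\eta_*\le\beta\eta_m/\sqrt\lambda$. So $e_m+s_m$ is at most $K+1$ in the warm-up and at most $3\beta\le\rho$ afterwards. This justifies the assumption $\theta_m(R)\in\mathcal B_m$ at each step of the induction.

*Step 3: a new customer.* For $j\in I_m$, the vector $x_j$ is independent of the family $\{\theta_m(R):|R|\le2L\}$, which has at most $(T+1)^{2L}$ members. Condition 4 and a union bound show that, with probability $1-CT^{-2}$,
$$\|(\theta_m(\emptyset)-\theta^*)x_j\|\le C\sqrt\lambda\,e_m,\qquad \max_R\|(\theta_m(R)-\theta_m(\emptyset))x_j\|\le C\sqrt{L\lambda}\,s_m.$$
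The second quantity is also at most $\|x_j\|s_m$, so it is at most $C\nu s_m$. By (7), $\|(\theta_m(R)-\theta^*)x_j\|\le C\beta\eta_m$, where $C$ does not depend on $\beta$. Since $P\circ\Pi$ is Lipschitz, a small $\beta$ gives the lemma. The failure probabilities sum to at most $C/T$. ∎

### EC.6 Proof of Theorem 1

Privacy follows from Propositions 1 and 2. We prove
$$\mathrm{Regret}\le C\lambda^3(\mathrm{Reg}_0+\sqrt d\,L). \tag{8}$$
This suffices, because $L\le C\lambda\sqrt{\bar k}\ln(2d/\delta)/\varepsilon$. The regret is at most $T$, so (8) is trivial if $T<\max\{T_0,d\}$. Otherwise $d\le\mathrm{Reg}_0$, and the warm-up costs at most $M_0n_1$, which is within (8). We may therefore assume $n_1\le T$.

Let $k\le d$. By Lemma 2 we may analyze the ideal policy. On the event of Lemma 4, the empty set is good for every customer after the warm-up. Lemma 1(b) gives
$$|p_j-P(\theta^*x_j)|\le\eta_m/2+\eta_m/4+w_m/2\le\eta_m.$$
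The revenue has a bounded second derivative and an interior maximizer, so this customer costs at most $C\eta_m^2$. By (2), stage $m$ costs at most
$$C\eta_m^2\min\{n_m,T\}\le C\eta_m^2\min\{\lambda^2d\eta_m^{-2q},T\}+C\lambda^2\sqrt d\,L\le C\lambda^2(\mathrm{Reg}_0+\sqrt d\,L).$$
For $q=2$ we bounded the minimum by the geometric mean. There are at most $C\lambda$ stages, and the failure event costs at most $C$. This proves (8).

Let $k>d$. On the event $\max_j\|x_j\|^2\le C_1d\lambda$, Algorithm 1′ omits no customer. Now $L\ge\Lambda^2\sqrt d/\varepsilon$. So with probability $1-T^{-2}$, the noise matrix of stage $m$ has norm at most
$$C\sqrt{d\lambda}\,\Lambda S_m/\varepsilon\le C\eta_m/(A\lambda).$$
For large $A$, this term is absorbed in the recursion for $e_m=\|\theta_m-\theta^*\|$ in EC.5. The first bound of Step 3 then gives $|p_j-P(\theta^*x_j)|\le\eta_m$, and the rest of the argument is unchanged. ∎

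### EC.7 Proof of Theorem 2

*Instances.* Let $N=d-1$ and $x_t=(1,\chi_t)$, with $\chi_t$ uniform on $\{\pm1\}^N$. Let $0<\tau^2\le c_2/\ln T$, where $c_2$ is a small absolute constant. Draw $\vartheta$ uniformly from $[-a,a]^N$, where $a=\tau/\sqrt N$, and put $B_t=\langle\vartheta,\chi_t\rangle$. Let $p_0$ be the optimal price for the purchase probability $f(-4p)$. We use two families with binary demand.

- *Shift.* Here $\theta^*x_t$ is $B_t$ or $(B_t,4)$. We take $y_t(p)=\mathbf 1\{v_t\ge4p\}$, where $v_t-B_t$ is an independent standard logistic variable.
- *Rotation* ($q=2$). Here $\theta^*x_t=(-p_0B_t,4-B_t)$, so the purchase probability is $f(-4p+B_t(p-p_0))$.

For each $\vartheta$, Hoeffding's inequality gives $\Pr[|B_t|>\frac12]\le2e^{-1/(8\tau^2)}\le T^{-2}$. So conditions 1–4 hold.

The logarithm of the revenue has second derivative at most $-1$ in $p$. For $u\in\mathcal U$, the loss at price $p$ is therefore at least $c(p-P(u))^2$.

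On $|B_t|\le\frac12$, the derivative of the optimal price in $B_t$ lies in $[c,C]$. It equals $W/((1+W)u_2)$ for the shift, with $u_2=4$. It equals $(P-p_0W/(1+W))/u_2$ for the rotation, which is positive because $P\ge\frac15$, $p_0<\frac25$ and $W<1$.

*Low regret forces correlation.* From now on, expectations include $\vartheta$. Put $\Delta_t=p_t-p_0$. Suppose the expected regret of the first $n\le T$ periods is at most $c_1n\tau^2$, where $c_1$ is a small absolute constant.

Let $\Delta_t^*$ be the optimal price minus $p_0$ if $|B_t|\le\frac12$, and $0$ otherwise. Since $\mathbb EB_t^2=\tau^2/3$ and $\mathbb EB_t^4\le3\tau^4$,
$$\mathbb E\Delta_t^{*2}\le C\tau^2,\qquad \mathbb E\Delta_t^*B_t\ge c\tau^2.$$
Also $\sum_{t\le n}\mathbb E(\Delta_t-\Delta_t^*)^2\le Cc_1n\tau^2+2ne^{-1/(8\tau^2)}$. For small $c_1$ and $c_2$, Cauchy–Schwarz gives
$$\sum_{t\le n}\mathbb E\Delta_t^2\le Cn\tau^2,\qquad \sum_{t\le n}\mathbb E\Delta_tB_t\ge cn\tau^2. \tag{9}$$
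The constants in (9) do not depend on $c_2$. We refute (9) for three choices of $(n,\tau)$. Each refutation gives an instance with regret at least $c_1n\tau^2$.

*Score identity.* Let $Y\in\mathbb R^N$ be a bounded statistic of data whose log-likelihood has gradient $S$ in $\vartheta$. Integrating by parts in each coordinate of $\vartheta$ gives
$$\mathbb E\langle Y,\vartheta\rangle=\mathbb E\langle Y,\mathsf DS\rangle,\qquad \mathsf D=\tfrac12\operatorname{diag}(a^2-\vartheta_i^2),\qquad 0\preceq\mathsf D\preceq a^2I. \tag{10}$$

*The privacy term.* Use the shift family with $\tau^2=c_2/\ln T$, and put
$$n=\min\big\{T,\lfloor\sqrt{N\min\{k,N\}}/\varepsilon\rfloor\big\},\qquad k'=\min\{k,N,n\}.$$
Then $n\varepsilon\le\sqrt{Nk'}$. This is immediate if $k'=\min\{k,N\}$, and otherwise it follows from $n=k'\le N$.

The data $(\chi_t,v_t)_{t\le n}$ have score $\sum_tS_t$, where $S_t=\tanh((v_t-B_t)/2)\chi_t$. Split $[n]$ into at most $2n/k'$ blocks $Q$ of size at most $k'$. Define
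$$Y_{Q,t}=\sum_{j\in Q,\ j>t}\Delta_j\chi_j,\qquad V_Q=\sum_{j\in Q}\mathbb E\Delta_j^2.$$
The tanh factor in $S_t$ is centered. It is independent of $\vartheta$ and of all features and prices up to and including period $t$. So the terms $j\le t$ drop out of (10), leaving
$$\sum_{j\le n}\mathbb E\Delta_jB_j=\sum_Q\sum_{t\le n}\mathbb E\langle Y_{Q,t},\mathsf DS_t\rangle. \tag{11}$$

Fix $Q$ and $t$, and let $X=\langle Y_{Q,t},\mathsf DS_t\rangle$. Then $|X|\le\tau^2k'$. Rerun the policy with record $t$ replaced by a copy that is independent given $\vartheta$. Define $X'$ from the new prices and the original $S_t$.

Given $\vartheta$, the data and the copy, $X$ and $X'$ are the same function of at most $k$ prices after period $t$. Apply (1) to the tails of their positive and negative parts, and then average. This gives
$$\mathbb EX\le\mathbb EX'+(e^\varepsilon-1)\mathbb E|X'|+2\delta\tau^2k'.$$
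Given $\vartheta$, the rerun is independent of $S_t$ and has the law of the original run. Hence $\mathbb EX'=0$ and
$$\mathbb E|X'|\le a^2\,\mathbb E\|Y_{Q,t}\|\le Ca^2\sqrt{NV_Q}.$$
The last step uses Cauchy–Schwarz and the operator norm of the sign matrix $(\chi_j)_{j\in Q}$, with $k'\le N$.

By (9), $\sum_Q\sqrt{V_Q}\le Cn\tau/\sqrt{k'}$. Insert these bounds in (11), compare with (9), and divide by $n\tau^2$:
$$c\le C\tau\frac{n\varepsilon}{\sqrt{Nk'}}+4n\delta\le C\tau+4T\delta.$$
This is false when $c_2$ and $T\delta$ are small. The regret is therefore at least $c\min\{T,\sqrt{d\min\{k,d\}}/\varepsilon\}/\ln T$.

*The non-private term.* Let $g_t$ be the conditional mean of $\Delta_t\chi_t$ given the observed history before period $t$. It is a statistic of that history, and $\mathbb E\Delta_tB_t=\mathbb E\langle g_t,\vartheta\rangle$. Bessel's inequality gives $\mathbb E\|g_t\|^2\le\mathbb E\Delta_t^2$.

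Now let $S$ be the score of the observed history up to period $n$. By (9) and (10),
$$cn\tau^2\le a^2\sqrt{\mathbb E\|S\|^2}\sum_{t\le n}\sqrt{\mathbb E\Delta_t^2},\qquad\text{so}\qquad c\le C\frac\tau N\sqrt{\mathbb E\|S\|^2}. \tag{12}$$
Write $F_t$ for the purchase probability in period $t$.

- For the shift, $S=\sum_t(y_t(p_t)-F_t)\chi_t$. The terms are martingale differences, so $\mathbb E\|S\|^2\le Nn$. Then (12) fails for $n=\min\{T,N\}$ and $\tau^2=c_2/\ln T$.
- For the rotation, $S=\sum_t(y_t(p_t)-F_t)\Delta_t\chi_t$, so $\mathbb E\|S\|^2\le CNn\tau^2$ by (9). Then (12) fails for $n=T$ and $\tau^2=c_2\min\{1/\ln T,\sqrt{N/T}\}$.

These give regret at least $c\min\{T,\mathrm{Reg}_0\}/\ln T$ for $q=1$ and $q=2$, respectively. Taking the larger of the private and non-private bounds proves the theorem. ∎

### EC.8 Proof of Proposition 3

Draw the signs of $\theta^*$ independently and uniformly. Fix a period $j\le\min\{T,\lceil d/(4(\varepsilon+\delta))\rceil\}$. Condition on the segment $i$ of customer $j$ and on the signs of all other segments.

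Couple the two values of sign $i$ so that earlier records differ only for customers in segment $i$. Their expected number is $(j-1)/d$. By privacy against one quote, replacing one record moves the law of $p_j$ by at most $e^\varepsilon-1+\delta\le2(\varepsilon+\delta)$ in total variation. The two laws of $p_j$ are therefore within total variation distance $1/2$.

The two optimal prices differ by a constant. By the quadratic loss bound in EC.7, period $j$ has expected regret at least $c$. Summing over $j$ proves the claim. ∎
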